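# Oligopoly insurers' incentives for data quality under mandatory data sharing with unimodal claim costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Barreto, Reinert, Wiesinger and Franke showed that at most one of two Cournot insurers invests in data quality when data must be shared and the common claim cost is normal. We extend this result to any number of insurers and to heavy-tailed costs, keeping their normal signal noise and logarithmic investment cost. With three or more identical insurers and any unimodal cost of finite variance, pure equilibria exist, and at most one insurer invests in each of them. We determine all these equilibria and the exact threshold for investment. The same holds in a duopoly if the cost is log-concave. Neither shape assumption can be dropped: both duopolists can invest under a unimodal cost, and any number of insurers can invest under a two-point cost. Without sharing, for any cost of finite variance, every insurer invests if the free data are sufficiently poor and investment is sufficiently effective. The main tool is a bound on the curvature of the estimation error that holds for all unimodal distributions of finite variance.

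*Keywords:* Cyber insurance, Data sharing, Data quality, Cournot oligopoly, Heavy tails

## 1. Introduction

Cyber insurers have little reliable data on the risks they underwrite. Policy bodies have therefore encouraged them to pool incident and claims records (OECD, 2020; EIOPA, 2020). A regulator can require that records be handed over, but it has much less control over the effort spent on making them accurate.

Barreto et al. (2023) formalized this concern. Two insurers pay to reduce the noise in their signals about a common claim cost, and then compete in quantities. If the signals must be shared, at most one insurer pays. Without sharing, investment by both can satisfy the local conditions for an equilibrium.

Their result concerns two firms and a normal cost, whereas insurance markets have more firms and cyber losses are often heavy-tailed (Woods and Böhme, 2021). Barreto et al. leave the oligopoly open. For heavy tails they argue that the equilibria of the normal model remain approximate equilibria, which does not say who invests in an exact one. Even for the normal duopoly, they do not establish that an equilibrium exists, and their conditions leave a band of parameters undecided.

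This leads to our question: *In which markets, and for which distributions of the claim cost, does mandatory sharing leave at most one insurer investing in data quality?* For identical insurers, pure equilibria and costs of finite variance, we show that unimodality suffices as soon as there are three insurers. This covers the lognormal and Weibull distributions, as well as Pareto and Student distributions of finite variance. A duopoly needs a stronger assumption, and log-concavity suffices.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 describes the equilibria with and without sharing; the main result is Proposition 1. Section 5 shows what fails when the shape assumptions are relaxed, and Section 6 concludes. The longer proofs are in the appendix.

## 2. Related work

Information sharing in oligopoly was studied by Vives (1984), Gal-Or (1986) and Raith (1996), with signals of given quality and linear conditional expectations. Liu and Rahimian (2026) study participation and privacy in an $n$-firm sharing arrangement. Costly information acquisition by Cournot firms is treated by Li et al. (1987) and Hauk and Hurkens (2001).

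It is also known that disclosure rules affect acquisition (Jansen, 2008; Ganuza and Jansen, 2013). In particular, Miwa (2016) finds that Cournot duopolists acquire less precise demand information when disclosure is mandatory. Provision by a single agent is familiar from public good models of security (Varian, 2004). The work closest to ours is Barreto et al. (2023), whose model we use and whose Proposition 1 we strengthen. We know of no earlier version of that result for more firms or for non-normal costs.

Our analysis uses the formulas of Guo et al. (2011) for the derivatives of the minimum mean-square error. Bounding such derivatives by integrating by parts and completing squares goes back to McKean (1966). Toscani (2014) proves a related concavity property of Fisher information for log-concave densities. To our knowledge, the bound for unimodal distributions in Lemma 2 is new. The duopoly counterexample is motivated by the behavior of distributions with an atom at small noise (Wu and Verdú, 2011). We also use the projection method of Radner (1962) and the potential functions of Monderer and Shapley (1996).

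## 3. Market model

There are $n\ge2$ insurers. Insurer $i$ offers $q_i\in\mathbb R$ policies, and the premium is $a-b\sum_jq_j$, with $a,b>0$. All insurers have the same random marginal cost $C$. Throughout, $C$ has variance $\sigma\in(0,\infty)$, and its mean is absorbed into $a$, so that $\mathbb E C=0$.

We call $C$ *unimodal* if its distribution function is convex to the left of some point and concave to the right of it. An atom at that point is allowed. We call $C$ *log-concave* if it has a log-concave density. Every log-concave cost is unimodal.

Insurer $i$ obtains a signal $Z_i=C+E_i$, where the errors $E_i\sim\mathcal N(0,m_i)$ are independent of each other and of $C$. Choosing the noise variance $m_i\in(0,m_0]$ costs $\log_\alpha(m_0/m_i)$, where $\alpha>1$ measures the effectiveness of investment. We work with the precisions

$$x_i=1/m_i,\qquad x_0=1/m_0,\qquad X=\sum_{j=1}^n x_j ,$$

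and say that insurer $i$ *invests* if $x_i>x_0$. For $n=2$ and normal $C$, this is the model of Barreto et al. (2023).

### 3.1. Game formulation

The sharing policy is fixed in advance, and the game has two stages.

1. The insurers simultaneously choose their precisions, which become known to all.
2. Each insurer observes $t_i$ and chooses a square-integrable quantity $q_i(t_i)$. With sharing, $t_i=(Z_1,\dots,Z_n)$. Without sharing, $t_i=Z_i$.

### 3.2. Second stage game

Let $\Pi_i=\mathbb E[\,\cdot\mid t_i]$, an orthogonal projection on $L^2$. The self-adjoint operator $A=I+\sum_j\Pi_j$ satisfies $I\le A\le(n+1)I$. Define

$$R=A^{-1}C,\qquad V_i=\|\Pi_iR\|^2\in[0,\sigma].$$

**Lemma 1.** *The second stage has a unique equilibrium, $q_i=\frac{a}{b(n+1)}-\frac1b\Pi_iR$. The expected profit of insurer $i$, net of investment, is*

$$J_i=\frac{a^2}{b(n+1)^2}+\frac{V_i}{b}-\log_\alpha\frac{x_i}{x_0}.\tag{1}$$

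*Proof.* Profit is strictly concave in the insurer's own quantity. The equilibrium conditions are therefore

$$bq_i=\mathbb E\Big[a-b\sum_jq_j-C\,\Big|\,t_i\Big].$$

Write $bq_i=a/(n+1)-s_i$. The conditions become $s_i=\Pi_i(C-\sum_js_j)$. Summing them gives $A(C-\sum_js_j)=C$, so $s_i=\Pi_iR$. Conversely, these $s_i$ satisfy the conditions.

The expected gross profit is $b\,\mathbb Eq_i^2$. Taking expectations in $AR=C$ gives $\mathbb ER=0$, and (1) follows. ∎

### 3.3. First stage game

In the first stage, insurer $i$ chooses $x_i\in[x_0,\infty)$ and receives $J_i$. By a Nash equilibrium (NE) we mean a pure equilibrium of this game. Mixed equilibria are always named as such.

### 3.4. Cost estimation

Let $N$ be standard normal and independent of $C$. The minimum mean-square error at precision $X$ is

$$M(X)=\mathbb E\operatorname{Var}\big(C\mid \sqrt X\,C+N\big).$$

The best linear estimator gives $M(X)\le\sigma/(1+\sigma X)$, with equality for normal $C$.

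With sharing, the precision-weighted mean of the signals is sufficient for $C$ and has noise variance $1/X$. All the $\Pi_i$ coincide, so $\Pi_iR=\Pi_iC/(n+1)$ and $V_i=(\sigma-M(X))/(n+1)^2$. Thus

$$(\ln\alpha)J_i=\text{constant}-KM(X)-\ln x_i,\qquad K=\frac{\ln\alpha}{b(n+1)^2}.\tag{2}$$

Let $W$ and $\kappa$ be the conditional variance and the conditional third central moment of $\sqrt X\,C$, given $\sqrt X\,C+N$. Guo et al. (2011, Propositions 7 and 9) prove that, for every distribution of $C$, the function $M$ is smooth on $(0,\infty)$, with

$$-X^2M'(X)=\mathbb EW^2,\qquad X^3M''(X)=\mathbb E[2W^3-\kappa^2].\tag{3}$$

Since $C$ is not constant, $W>0$. Hence the marginal value of precision, $g=-M'$, is positive. Its elasticity is

$$e(X)=-\frac{Xg'(X)}{g(X)}=\frac{\mathbb E[2W^3-\kappa^2]}{\mathbb EW^2}.$$

The next lemma limits how quickly the marginal value can fall.

**Lemma 2.** *For every $X>0$:*

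1. *if $C$ is log-concave, then $e(X)<2$;*
2. *if $C$ is unimodal, then $e(X)\le\frac52+\frac1{128}<\frac83$.*

The first part follows from the known bound $W\le1$. No uniform bound on $W$ holds for unimodal costs. The second part instead uses cancellation between $2W^3$ and $\kappa^2$.

## 4. Analysis of the market's equilibria

### 4.1. Market with information sharing

Suppose that one insurer chooses $x$ and the others do not invest. In the units of (2), its gain over not investing is

$$f(x)=K\big[M(nx_0)-M((n-1)x_0+x)\big]-\ln\frac{x}{x_0}.$$

Define the threshold

$$K^*=\inf_{x>x_0}\frac{\ln(x/x_0)}{M(nx_0)-M((n-1)x_0+x)}.$$

**Proposition 1.** *Suppose that the insurers share information, and that either*

- *$n\ge3$ and $C$ is unimodal, or*
- *$n\ge2$ and $C$ is log-concave.*

*Then the NE are exactly the permutations of $(x^*,x_0,\dots,x_0)$, where $x^*$ is any maximizer of $f$ on $[x_0,\infty)$. In particular, an NE exists, and at most one insurer invests in every NE.*

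*Moreover, $0<K^*<\infty$. If $K<K^*$, no insurer invests. If $K>K^*$, exactly one invests in every NE.*

The proof has two steps. First, the second-order condition forces each investor to supply a share of at least $1/e(X)$ of the pooled precision. By Lemma 2, this leaves room for one investor if the cost is log-concave, and for two if it is unimodal. Second, if two insurers invest and there is a third, then either investor gains by dropping its investment entirely. The free signal of the third insurer makes the resulting loss of information small enough.

For normal costs the equilibrium is explicit.

**Corollary 1.** *Let $C$ be normal and $n\ge2$. Put $\Lambda=Km_0$ and $r=n-1+m_0/\sigma$. Let $t_r$ be the unique solution $t>1$ of*

$$(r+t)(t-1)=(r+1)\,t\ln t,$$

*and let $\Lambda^*=(r+t_r)^2/t_r$. Then $4r<\Lambda^*<(r+1)^2$. With sharing, no insurer invests if $\Lambda<\Lambda^*$. If $\Lambda>\Lambda^*$, exactly one invests, and it chooses*

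$$\frac{x^*}{x_0}=\frac\Lambda2-r+\sqrt{\frac{\Lambda^2}4-\Lambda r}.$$

*At $\Lambda=\Lambda^*$, both outcomes are equilibria.*

For $n=2$, Proposition 1 of Barreto et al. (2023) treats the cases $\Lambda<4r$ and $\Lambda\ge(r+1)^2$. Corollary 1 settles the band between them.

The first step of the proof also applies to insurers that differ.

**Proposition 2.** *Let each insurer have its own parameters $m_{0,i}>0$ and $\alpha_i>1$. With sharing, an NE exists. In every NE, at most one insurer invests if $C$ is log-concave, and at most two invest if $C$ is unimodal.*

### 4.2. Market without information sharing

With private signals and a non-normal cost, the equilibrium quantities need not be linear in the signals. Nevertheless, we can show that every insurer invests, with no assumption on the shape of the distribution.

**Proposition 3.** *Without sharing, a mixed equilibrium exists. Moreover, there is a number $\bar m>\sigma/(4(n+1))$, depending only on $n$ and the distribution of $C$, such that not investing is strictly dominated whenever*

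$$m_0\ge\bar m\qquad\text{and}\qquad\ln\alpha>\frac{8b(n+1)^2}{\sigma}\ln\frac{4(n+1)m_0}{\sigma}.\tag{4}$$

*All $n$ insurers then invest with probability one in every pure or mixed equilibrium.*

For fixed $m_0\ge\bar m$, both (4) and $K>K^*$ hold for all large $\alpha$. Under the assumptions of Proposition 1, a mandate then reduces the number of investors from $n$ to exactly one in every NE.

For normal costs, the two policies can be compared at all parameter values.

**Proposition 4.** *Let $C$ be normal and $n\ge2$.*

1. *An NE without sharing exists.*
2. *In any such NE, the insurer that spends most spends at least as much as all insurers together in any NE with sharing. The inequality is strict if the latter amount is positive.*
3. *For every $m_0$, if $\alpha$ is large enough, all insurers invest in every NE without sharing.*

## 5. Relaxing the shape assumptions

Proposition 1 does not extend to all unimodal costs in a duopoly. Nor does it extend to all costs of finite variance, for any $n$.

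**Proposition 5.** *Fix $b>0$, and suppose that the insurers share information.*

1. *Let $C_1\ge0$ have finite variance and a bounded nonincreasing density on $[0,\infty)$. Before centering, let $C$ equal $C_1$ with probability $\varepsilon$ and $0$ otherwise. Then $C$ is unimodal. For every sufficiently small $\varepsilon>0$, there are $m_0$ and $\alpha$ for which the duopoly has an NE where both insurers invest. The same holds after adding to $C$ an independent normal variable of sufficiently small variance.*
2. *Let $C$ take exactly two values. For every $n\ge2$, there are $m_0$ and $\alpha$ for which some NE has all $n$ insurers investing.*

The first example describes a rare systemic event, whose severity may have a Pareto tail. Its smoothed version has a nearly normal body and the same heavy tail. Thus a rare catastrophe can change the duopoly conclusion, although by Proposition 1 the same cost distribution cannot do so with three or more insurers.

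## 6. Discussion and conclusions

The table gives the largest possible number of investors in an NE with sharing, for identical insurers and costs of finite variance. Every entry is attained.

| Class of cost distributions | $n=2$ | $n\ge3$ |
|---|---|---|
| Log-concave | 1 | 1 |
| Unimodal | 2 | 1 |
| Arbitrary | 2 | $n$ |

The free-riding found by Barreto et al. (2023) therefore holds for a wider class of costs in an oligopoly than in the duopoly where they found it. With three or more identical insurers and a unimodal cost of finite variance, a heavy tail can move the investment threshold, but it cannot produce a second investor.

The results have limits. They retain linear demand, unrestricted quantities, normal signal noise and the logarithmic investment cost. We do not classify mixed equilibria with sharing. Without sharing, we prove existence in pure strategies only for normal costs. Finally, lower spending need not mean lower welfare, because pooling also avoids duplicated effort. A welfare comparison remains to be made.

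## Appendix A. Additional results and proofs

### A.1. Cost estimation

Fix $X>0$. Shifting $C$ does not change $M$, so in this subsection we place its mode at $0$. Put $\Theta=\sqrt X\,C$ and $Y=\Theta+N$. Let $\varphi$ be the standard normal density, and let $p(z)=\mathbb E\varphi(z-\Theta)$ be the density of $Y$. Regard $W$ and $\kappa$ as functions of the observed value $z$, and define

$$\delta(z)=\mathbb E[\Theta\mid Y=z],\qquad u=z-\delta,\qquad w=W-1.$$

These functions are smooth. Differentiation under the expectation gives

$$p'=-up,\qquad\delta'=W,\qquad u'=-w,\qquad W'=\kappa.\tag{5}$$

We first derive two pointwise consequences of unimodality.

**Lemma 3.** *Let $\Theta$ be unimodal with mode $0$. Then $w\le u\delta$ at every $z$. At points where $w>0$, the quantities*

$$\ell=\frac{w^2}{u},\qquad\Delta=uW-\kappa-\ell$$

*are well defined and satisfy $\ell\Delta\ge-W/4$.*

*Proof.* By Khinchine's theorem, $\Theta$ has the law of $UL$ for some real random variable $L$ and an independent $U$ uniform on $[0,1]$ (Dharmadhikari and Joag-Dev, 1988, Chapter 1).

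Fix $z$, and call a polynomial $k$ *admissible* if $k(\theta)\varphi(z-\theta)$ has a nonnegative average over the segment between $0$ and $l$, for every real $l$. For $l=0$, the average means the value at $0$. Conditioning on $L$ shows that

$$\mathbb E[k(\Theta)\mid Y=z]=\frac{\mathbb E[k(\Theta)\varphi(z-\Theta)]}{p(z)}\ge0\quad\text{for admissible }k.\tag{6}$$

First take $k(\theta)=1+(z-\theta)\theta$. Then $k(\theta)\varphi(z-\theta)$ is the derivative of $\theta\varphi(z-\theta)$, so the average is $\varphi(z-l)>0$. Now (6) reads $1+u\delta-W\ge0$, which is the first claim.

Suppose that $w>0$. Then $u$ and $\delta$ are nonzero and have the same sign. Replacing $(\Theta,z)$ by $(-\Theta,-z)$ changes the signs of $u,\delta,\kappa,\ell,\Delta$ and preserves $W$ and $\ell\Delta$. We may therefore assume $u,\delta>0$. Put

$$\rho=\frac wu,\qquad\theta_*=\delta-\rho,\qquad\nu=z-\theta_*=u+\rho .$$

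The first claim gives $\theta_*\ge0$. Also,

$$0<\rho<\nu\le z,\qquad\nu^2\ge4u\rho=4w.\tag{7}$$

Define

$$\psi(\theta)=(\theta-\theta_*)^2+\nu^{-2},\qquad k(\theta)=\psi'(\theta)+(z-\theta)\psi(\theta),\qquad B(\theta)=\psi(\theta)\varphi(z-\theta).$$

Then $B'(\theta)=k(\theta)\varphi(z-\theta)$. On $[\theta_*,z]$, both terms of $k$ are nonnegative. For $\theta<\theta_*$, we have $z-\theta>\nu$, so

$$k(\theta)\ge2(\theta-\theta_*)+\nu(\theta-\theta_*)^2+\frac1\nu=\frac{(\nu(\theta-\theta_*)+1)^2}{\nu}\ge0 .$$

Thus $k\ge0$ on $(-\infty,z]$, and $B$ is nondecreasing there. It follows that

$$B(0)\le B(\theta_*)=\nu^{-2}\varphi(\nu)\le\nu^{-3}\int_0^\nu\varphi(t)\,dt\le\nu^{-3}\int_0^z\varphi(z-\theta)\,d\theta.\tag{8}$$

We claim that $k+\nu^{-3}$ is admissible. For $l\le z$, it is nonnegative on the whole segment. For $l>z$, (8) and $B(l)\ge0$ give

$$\int_0^l\big(k(\theta)+\nu^{-3}\big)\varphi(z-\theta)\,d\theta=B(l)-B(0)+\nu^{-3}\int_0^l\varphi(z-\theta)\,d\theta\ge0 .$$

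To evaluate (6), put $\xi=\Theta-\delta$. Its first three conditional moments are $0$, $W$ and $\kappa$. Since $\Theta-\theta_*=\xi+\rho$ and $z-\Theta=u-\xi$,

$$\mathbb E[k(\Theta)\mid Y=z]=2\rho+u(W+\rho^2+\nu^{-2})-\kappa-2\rho W=\Delta+u\nu^{-2},$$

where we used $u\rho^2=\rho w=\ell$. Hence $\Delta\ge-u\nu^{-2}-\nu^{-3}$. Multiplying by $\ell>0$ and using (7),

$$\ell\Delta\ge-\frac{w^2+w\rho/\nu}{\nu^2}\ge-\frac{w^2+w}{4w}=-\frac W4 .\qquad∎$$

*Proof of Lemma 2.* **Part 1.** A density proportional to a log-concave function times $\varphi(z-\cdot)$ has variance at most $1$ (Brascamp and Lieb, 1976). Hence $0<W\le1$. Moreover, $\mathbb EW=XM(X)<1$, so $W<1$ with positive probability. Therefore $\mathbb E[2W^3-\kappa^2]\le2\mathbb EW^3<2\mathbb EW^2$.

**Part 2.** Let $c=\frac52+\frac1{128}$ and $Q=\kappa^2-2W^3+cW^2$. We must show that $\int pQ\ge0$. We do this by adding a derivative that makes the integrand pointwise nonnegative. Define

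$$F=-uW^2+G,\qquad G=\begin{cases}w^3/(2u),&w>0,\\0,&w\le0.\end{cases}$$

We first check that $G$ is continuously differentiable. On $\{w>0\}$, Lemma 3 gives $|w/u|\le|\delta|$, and (5) gives

$$G'=\frac{3w^2\kappa}{2u}+\frac{w^4}{2u^2}.$$

On this set, therefore, $|G|\le|\delta|w^2/2$ and $|G'|\le(3|\delta\kappa|w+\delta^2w^2)/2$. The first bound shows that $G'=0$ at every zero of $w$. The second shows that $G'$ is continuous there.

Put $D=uW-\kappa$. By (5),

$$Q+\frac{(pF)'}p=Q+F'-uF=D^2+W^2(c-1-W)+G'-uG.\tag{9}$$

Where $w\le0$, we have $G=G'=0$ and $W\le1$, so (9) is nonnegative. Where $w>0$, substituting $\kappa=uW-D$ gives

$$\begin{aligned}G'-uG&=-\tfrac32\ell D+\tfrac12\ell^2+\tfrac12w^2(3W-w)\\&=-\tfrac32\ell D+\tfrac12\ell^2+W^3-\tfrac32W^2+\tfrac12 .\end{aligned}$$

The cubic terms in (9) cancel. Since $D=\Delta+\ell$, the right side of (9) equals

$$\Delta^2+\frac{\ell\Delta}2+\frac{W^2}{128}+\frac12 .$$

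By Lemma 3, this is at least

$$\frac{W^2}{128}-\frac W8+\frac12=\frac{(W-8)^2}{128}\ge0.$$

Thus $pQ+(pF)'\ge0$ everywhere.

It remains to remove the boundary terms. The variables $u(Y)$, $W(Y)$ and $-\kappa(Y)$ are the conditional mean, variance and third central moment of $N$, so they have moments of all orders. Also, $\delta(Y)\in L^2$. Since $|F|\le(|u|+|\delta|/2)W^2$, both $pQ$ and $pF$ are integrable. Hence $pF$ tends to $0$ along some sequence tending to $-\infty$ and along some sequence tending to $+\infty$. Integrating between points of these sequences and passing to the limit gives $\int pQ\ge0$. ∎

### A.2. Market with information sharing

*Proof of Proposition 2.* A unilateral change of $x_i$ changes $J_i$ by the same amount as it changes the potential

$$P(x)=-\frac{M(X)}{b(n+1)^2}-\sum_j\log_{\alpha_j}(m_{0,j}x_j).$$

This function is continuous. Since $0\le M\le\sigma$, it tends to $-\infty$ as $\max_jx_j\to\infty$. It therefore has a maximizer, and every maximizer is an NE.

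Suppose that insurer $i$ invests in an NE, and put $K_i=\ln\alpha_i/(b(n+1)^2)$. Its choice is an interior maximum of (2), with $K_i$ in place of $K$. Hence

$$K_ig(X)=\frac1{x_i},\qquad K_ig'(X)+\frac1{x_i^2}\le0.\tag{10}$$

These conditions imply $e(X)\ge X/x_i$. By Lemma 2, $x_i>X/2$ if $C$ is log-concave, and $x_i>3X/8$ if $C$ is unimodal. At most one insurer can satisfy the first inequality, and at most two can satisfy the second. ∎

The next inequality will rule out the second investor.

**Lemma 4.** *For $0<s<1$,*

$$\int_s^1\Big(\frac{2+s}{1+s+t}\Big)^{8/3}dt<\ln\frac1s .$$

*Proof.* Let $v=(2+s)/(1+s+t)$. The weighted AM–GM inequality gives $v^{8/3}\le\frac23v^3+\frac13v^2$. Also,

$$\int_s^1v^3\,dt=\frac{3(2+s)(1-s^2)}{2(1+2s)^2},\qquad\int_s^1v^2\,dt=\frac{(2+s)(1-s)}{1+2s}.$$

It therefore suffices to prove

$$\frac{(2+s)(1-s)(4+5s)}{3(1+2s)^2}<\frac{3(1-s^2)}{1+4s+s^2}<\ln\frac1s .$$

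The first inequality follows from the identity

$$9(1+s)(1+2s)^2-(2+s)(4+5s)(1+4s+s^2)=(1-s)(1+3s^2+5s^3).$$

In the second inequality, the right side minus the left side vanishes at $s=1$. Its derivative is $-(1-s)^4/\big(s(1+4s+s^2)^2\big)$, which is negative on $(0,1)$. ∎

*Proof of Proposition 1.* **At most one insurer invests.** For log-concave costs, this is Proposition 2. Let $C$ be unimodal and $n\ge3$. By Proposition 2, we need only exclude an NE with exactly two investors.

By (10), the two investors have the same precision $x>x_0$, and $Kg(X)x=1$. Put $s=x_0/x\in(0,1)$. Then

$$\tau:=X/x=2+(n-2)s\ge2+s .$$

Lemma 2 says that $X\mapsto X^{8/3}g(X)$ is increasing. Thus $g(X')\le g(X)(X/X')^{8/3}$ for $0<X'\le X$.

Suppose that one investor switches to $x_0$. In the units of (2), it saves $\ln(1/s)$. Its loss of gross profit is

$$Kx\int_s^1g\big(x(\tau-1+t)\big)\,dt\le\int_s^1\Big(\frac{\tau}{\tau-1+t}\Big)^{8/3}dt\le\int_s^1\Big(\frac{2+s}{1+s+t}\Big)^{8/3}dt .$$

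The last step holds because $\tau/(\tau-1+t)$ is nonincreasing in $\tau$ for $t\le1$. By Lemma 4, the loss is strictly smaller than the saving. This contradicts equilibrium.

**Description of the equilibria.** Every NE is now a permutation of some $(x,x_0,\dots,x_0)$ with $x\ge x_0$. Since $x$ is a best response, it maximizes $f$.

Conversely, take any profile and write $x_j=x_0(1+d_j)$, with $d_j\ge0$. The profile $(x_0(1+\sum_jd_j),x_0,\dots,x_0)$ has the same total precision. Its total investment cost is no larger, because $1+\sum_jd_j\le\prod_j(1+d_j)$. Hence the potential $P$ attains its maximum at a profile $(x,x_0,\dots,x_0)$.

On such profiles, $(\ln\alpha)P$ equals $f(x)$ plus a constant. So $f$ has a maximizer, and each maximizer gives a global maximum of $P$, which is an NE. The same holds for its permutations.

**The threshold.** The ratio defining $K^*$ is continuous and positive on $(x_0,\infty)$. It tends to $1/(x_0g(nx_0))>0$ as $x\downarrow x_0$, and to infinity as $x\to\infty$. Thus $0<K^*<\infty$.

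Note that $f(x_0)=0$. If $K<K^*$, then $f(x)<0$ for all $x>x_0$. If $K>K^*$, then $f(x)>0$ for some $x$, so $x_0$ is not a maximizer. ∎

*Proof of Corollary 1.* With $t=x/x_0$, we have $M((n-1)x_0+x)=m_0/(r+t)$. Therefore

$$f=\Lambda\Big(\frac1{r+1}-\frac1{r+t}\Big)-\ln t,\qquad m_0K^*=\inf_{t>1}\frac{(r+1)(r+t)\ln t}{t-1}.$$

The derivative of the last ratio has the sign of

$$d(t)=\frac{(r+t)(t-1)}t-(r+1)\ln t .$$

Here $r>1$, $d(1)=0$, $d'(t)=(t-1)(t-r)/t^2$, and $d(t)\to\infty$ as $t\to\infty$. So $d$ has exactly one zero $t_r>1$. This zero exceeds $r$ and is the unique minimizer of the ratio.

Substitution gives $m_0K^*=(r+t_r)^2/t_r=\Lambda^*$. This exceeds $4r$ because $t_r\ne r$. It is less than $(r+1)^2$, the limit of the ratio as $t\downarrow1$.

Finally, the derivative of $f$ has the sign of $\Lambda t-(r+t)^2$. An interior maximizer must therefore be the larger root of this quadratic, which is the stated value. At $\Lambda=\Lambda^*$, the maximizers are $t=1$ and $t=t_r$. ∎

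### A.3. Market without information sharing

**Lemma 5.** *Without sharing, $V_i$ extends to a continuous function on the compact set $[0,\infty]^n$, and this function vanishes when $x_i=0$.*

*Proof.* Let $B^1,\dots,B^n$ be independent standard Brownian motions, independent of $C$. Put $Y^j_t=tC+B^j_t$, so that $Y^j_t/t$ is a signal of precision $t$. For $t\in[0,\infty]$, let $\mathcal F^j_t$ be the completed $\sigma$-field generated by $Y^j$ up to time $t$. Let $\Pi_j(t)$ be conditional expectation given $\mathcal F^j_t$. Define

$$A(x)=I+\sum_j\Pi_j(x_j),\qquad R(x)=A(x)^{-1}C,\qquad s_i=\Pi_i(x_i)R(x).$$

We first check that $\|s_i\|^2=V_i$ at positive finite precisions. The processes $Y^j$ are independent given $C$, and $R(x)=C-\sum_js_j$. Hence

$$2s_i=\mathbb E\Big[C-\sum_{j\ne i}\mathbb E[s_j\mid C]\,\Big|\,\mathcal F^i_{x_i}\Big].$$

Given $C$, the path of $Y^i$ on $[0,t]$ has density $\exp(CY^i_t-C^2t/2)$ with respect to Wiener measure. Its endpoint is therefore sufficient for $C$, and $s_i$ is a function of $Y^i_{x_i}$ alone. So the $s_i$ solve the equilibrium conditions in the proof of Lemma 1 for the original signals, and uniqueness gives the claim.

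Each filtration is left-continuous on $(0,\infty]$, because the paths are continuous. It is also right-continuous. Indeed, this holds for the completed Brownian filtration, and on every finite interval the law of $Y^j$ is equivalent to Wiener measure. By the upward and downward martingale convergence theorems, $t\mapsto\Pi_j(t)\zeta$ is continuous in $L^2$ on $[0,\infty]$ for each $\zeta\in L^2$.

Now $\|A(x')^{-1}\|\le1$, and

$$R(x')-R(x)=A(x')^{-1}\big(A(x)-A(x')\big)R(x).$$

So $R(x)$ is continuous in $L^2$, and hence so is $s_i$. If $x_i=0$, then $s_i=\mathbb ER(x)=0$. ∎

*Proof of Proposition 3.* Since $0\le V_i\le\sigma$, every precision above $x_0\alpha^{\sigma/b}$ is strictly dominated by $x_0$. The remaining game has compact strategy sets and, by Lemma 5, continuous payoffs. Such a game has a mixed equilibrium (Glicksberg, 1952), which is also an equilibrium of the full game.

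We next bound from below the profit of a well-informed insurer. Put $\lambda=\langle R,C\rangle=\langle R,AR\rangle$. From $I\le A\le(n+1)I$ we obtain

$$\|R\|^2\le\lambda,\qquad\lambda\ge\frac\sigma{n+1}.$$

Let insurer $i$ choose the noise variance $\hat m=\sigma/(4(n+1))$. Then $\|C-\Pi_iC\|^2\le\hat m\le\lambda/4$, so

$$\sqrt{\sigma V_i}\ge\langle\Pi_iR,C\rangle=\lambda-\langle R,C-\Pi_iC\rangle\ge\frac\lambda2 .$$

Thus $V_i\ge\sigma/(4(n+1)^2)$, whatever the other insurers choose.

By Lemma 5 and compactness, there is $\bar m>\hat m$ such that $V_i\le\sigma/(8(n+1)^2)$ whenever $m_i\ge\bar m$, again whatever the others choose. The function $V_i$ depends only on $n$ and the distribution of $C$, and so does $\bar m$.

If $m_0\ge\bar m$, switching from $m_0$ to $\hat m$ therefore raises $J_i$ by at least

$$\frac{\sigma}{8b(n+1)^2}-\log_\alpha\frac{m_0}{\hat m}.$$

This is positive under (4). ∎

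*Proof of Proposition 4.* Put $y_i=\sigma x_i/(2+\sigma x_i)\in(0,1)$. For $j\ne i$,

$$\mathbb E[C\mid Z_i]=\mathbb E[Z_j\mid Z_i]=\frac{2y_i}{1+y_i}Z_i .$$

Substitution shows that $s_i=y_iZ_i/(1+\sum_jy_j)$ solves the equilibrium conditions in the proof of Lemma 1. Write $y=y_i$ and $S=1+\sum_{j\ne i}y_j$. Since $\operatorname{Var}Z_i=\sigma(1+y)/(2y)$,

$$V_i=\frac{\sigma y(1+y)}{2(S+y)^2},\qquad\frac{\partial V_i}{\partial y}=\frac{\sigma(S+(2S-1)y)}{2(S+y)^3}\ge\frac{\sigma}{2(S+y)^2}.\tag{11}$$

**Part 1.** Since $S\ge1$ and $y<1$,

$$\frac{\partial^2V_i}{\partial y\,\partial S}=\frac{\sigma(y^2+2y-S-2Sy)}{(S+y)^4}\le\frac{\sigma(y^2-1)}{(S+y)^4}<0 .$$

The investment cost depends only on $y$. Hence every selection of best responses is nonincreasing in $S$. As in the previous proof, we may restrict the strategies to a compact interval.

We now apply the following theorem (Kukushkin, 1994; Dubey et al., 2006). Suppose that each player has a compact strategy set in $\mathbb R$ and a continuous payoff depending only on its own strategy and the sum of the others' strategies. If each player has a selection of best responses that is nonincreasing in this sum, then a pure equilibrium exists. With the $y_i$ as strategies, this proves part 1.

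**Part 2.** Take an NE without sharing, and let insurer $i$ have the largest precision, $\hat x$. Keep the others fixed and consider $x_i=x\ge\hat x$. Then $y_j\le y$ for all $j$, so

$$(2+\sigma x)(S+y)\le(2+\sigma x)(1+ny)=2+(n+1)\sigma x<(n+1)\big(1+\sigma x+(n-1)\sigma x_0\big).$$

Since $dy/dx=2\sigma/(2+\sigma x)^2$ and $g(X)=\sigma^2/(1+\sigma X)^2$, (11) gives

$$\frac{\partial V_i}{\partial x_i}\ge\frac{\sigma^2}{(2+\sigma x)^2(S+y)^2}>\frac{g((n-1)x_0+x)}{(n+1)^2}.$$

Thus $(\ln\alpha)\,\partial J_i/\partial x_i>f'(x)$ for every $x\ge\hat x$.

Let $x^*$ maximize $f$. If $\hat x<x^*$, moving to $x^*$ raises $(\ln\alpha)J_i$ by more than $f(x^*)-f(\hat x)\ge0$, which is impossible. If $\hat x=x^*>x_0$, then $f'(x^*)=0$, so a small increase in precision is profitable. This is also impossible. Hence $\hat x\ge x^*$, with strict inequality when $x^*>x_0$. Proposition 1 now gives part 2.

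**Part 3.** By (11), $\partial V_i/\partial y\ge\sigma/(2(n+1)^2)$. Moving from $x_0$ to $2x_0$ therefore raises $V_i$ by at least a positive amount that is independent of $\alpha$ and of the others' choices. The move costs $\log_\alpha2$, which tends to $0$ as $\alpha\to\infty$. ∎

### A.4. Markets with several investors

**Lemma 6.** *Let $n\ge2$ and $b>0$. If $X^{n-1}M(X)$ is not nondecreasing on $(0,\infty)$, then there are $m_0$ and $\alpha$ for which the market with sharing has an NE where all $n$ insurers invest.*

*Proof.* By assumption and continuity in the exponent, there are $X_1<X_2$ and $\gamma>n-1$ with $X_1^\gamma M(X_1)>X_2^\gamma M(X_2)$. Define $H(X)=M(X_1)(X_1/X)^\gamma$.

The function $M-H$ vanishes at $X_1$, is negative at $X_2$, and tends to $0$ at infinity. It therefore attains its minimum over $[X_1,\infty)$ at some $\bar X>X_1$. In other words,

$$M(X)-M(\bar X)\ge H(X)-H(\bar X)\qquad\text{for all }X\ge X_1.\tag{12}$$

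Put $\bar x=\bar X/n$ and $S=(n-1)\bar x$. Choose $\alpha$ so that $-K\bar xH'(\bar X)=1$. Choose $x_0<\bar x$ close enough to $\bar x$ that $x_0\ge S/\gamma$ and $S+x_0\ge X_1$.

Suppose that all insurers choose $\bar x$, and that one deviates to $x\ge x_0$. By (2) and (12), its gain in the units of (2) is at most

$$\chi(x)=K\big[H(\bar X)-H(S+x)\big]-\ln(x/\bar x).$$

Here $x\chi'(x)+1$ is a positive multiple of $x(S+x)^{-\gamma-1}$, which decreases for $x\ge S/\gamma$. Also, $\chi'(\bar x)=0$. So $\chi$ increases on $[x_0,\bar x]$ and decreases afterwards. Hence $\chi\le\chi(\bar x)=0$, and no deviation is profitable. ∎

*Proof of Proposition 5.* **Part 1.** The cost is unimodal, with its atom at the mode. We work with the uncentered cost, which has the same function $M$. By Lemma 6, it suffices to show that $XM(X)$ is not nondecreasing.

Choose $X_1$ with $X_1\mathbb EC_1^2>1$, and put $\Theta_1=\sqrt{X_1}\,C_1$. At this precision, the posterior mean of $\sqrt{X_1}\,C$ is

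$$\delta_\varepsilon(z)=\frac{\varepsilon\,\mathbb E[\Theta_1\varphi(z-\Theta_1)]}{(1-\varepsilon)\varphi(z)+\varepsilon\,\mathbb E\varphi(z-\Theta_1)}.$$

It tends to $0$ for every $z$ as $\varepsilon\to0$. Fatou's lemma gives

$$\liminf_{\varepsilon\to0}\frac{X_1M(X_1)}\varepsilon\ge\liminf_{\varepsilon\to0}\mathbb E\big(\Theta_1-\delta_\varepsilon(\Theta_1+N)\big)^2\ge\mathbb E\Theta_1^2>1 .$$

Thus $X_1M(X_1)>\varepsilon$ for all small $\varepsilon$. Fix such an $\varepsilon$.

For large $X$, put $t=X^{1/8}$ and $Y=\sqrt X\,C+N$, and estimate $\sqrt X\,C$ by $Y\mathbf 1\{Y>t\}$. The squared error is $N^2$ when $Y>t$, and $XC^2$ otherwise. If $\beta$ bounds the density of $C_1$, then $\beta/\sqrt X$ bounds that of $\sqrt X\,C_1$. Hence

$$XM(X)\le(1-\varepsilon)\,\mathbb E\big[N^2\mathbf 1\{N>t\}\big]+\varepsilon+\frac{\varepsilon\beta}{3\sqrt X}\,\mathbb E(t-N)_+^3 .$$

The right side tends to $\varepsilon$ as $X\to\infty$. So $X_2M(X_2)<X_1M(X_1)$ for some $X_2>X_1$.

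Now add to $C$ an independent normal variable $T$ of variance $\eta$. The convolution of a unimodal distribution with a normal one is unimodal (Ibragimov, 1956). Let $E$ be the signal noise, of variance $m$. Estimating $C+T$ from $C+T+E$ has the same error as estimating $E$. Moreover, $E$ is the sum of $\frac m{m+\eta}(T+E)$ and a residual of variance $\frac{m\eta}{m+\eta}$ that is independent of $(C,T+E)$. The new error function is therefore

$$M_\eta(1/m)=\frac{m\eta}{m+\eta}+\Big(\frac m{m+\eta}\Big)^2M\Big(\frac1{m+\eta}\Big).$$

It tends to $M(1/m)$ as $\eta\to0$. The strict inequality between the values at $X_1$ and $X_2$ thus persists for small $\eta$.

**Part 2.** Let the two values be at distance $d$. Estimating $C$ by the value nearest to the signal gives

$$0<M(X)\le d^2\,\mathbb P\big(N\ge d\sqrt X/2\big)\le d^2\exp(-d^2X/8).$$

So $X^{n-1}M(X)$ is positive and tends to $0$ as $X\to\infty$. Lemma 6 applies. ∎
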